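# Perceptrons with weights in a cone: algebraic rates for smooth activations, logarithmic rates for piecewise polynomial ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 1-hidden layer perceptron remains universal when its input weights are confined to an open cone, for instance when they are positive. We determine what this restriction costs on the unit ball of $\mathbb R^d$, $d\ge2$, with no bound on the thresholds or the output weights. Suppose that the cone and its opposite miss an open set of directions. For a nonpolynomial activation made of finitely many polynomial pieces, such as the ReLU, the uniform error of $n$ units on the unit ball of $C^r$ is then of exact order $(\log n)^{-r}$. An activation with a smooth nonpolynomial piece keeps the rate $n^{-r/d}$. On Barron's class with positive weights, the two rates are $1/\log n$ and $O(\sqrt{d/n})$. For piecewise polynomial activations we also give two-sided bounds for an arbitrary set of directions, and we describe algebraic convergence by means of the analytic wave front set.

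## 1. Introduction

Hornik [1] and Leshno, Lin, Pinkus and Schocken [2] proved in 1993 that nonpolynomial activations give universal 1-hidden layer perceptrons. Few input weights are needed for this. By the theorem of Vostrecov and Kreines (see [3], [4]), it is enough that no nonzero homogeneous polynomial vanishes on their directions. For a smooth activation, Attali and Pagès [5] took all weights in $]0,\eta[^d$, with $\eta$ arbitrarily small. Their construction gives the rate $n^{-r/d}$ for functions of smoothness $r$ (see also Mhaskar [6]).

Thus positive weights suffice for density, and for smooth activations they preserve the usual size of the hidden layer. We show that for the ReLU, and for every nonpolynomial activation made of finitely many polynomial pieces, they make the hidden layer exponentially large as soon as $d\ge2$. For instance, two ReLU units represent $|x_1-x_2|$ exactly, but uniform accuracy $\varepsilon$ with positive input weights takes $\exp(\Theta(1/\varepsilon))$ units.

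- Theorem 1 makes the Vostrecov–Kreines criterion quantitative for piecewise polynomial activations. For any set of directions, the number of units is governed by the growth of homogeneous polynomials outside that set.
- Theorem 2 is the resulting dichotomy between $n^{-r/d}$ and $(\log n)^{-r}$, for piecewise smooth activations and cones that miss an open set of directions.
- Theorem 3 shows that, along a missing direction, $n$ piecewise polynomial units are worth a polynomial of degree about $\log n$.
- Theorem 4 treats Barron's class with positive weights. In particular, the perceptrons of [5] escape the curse of dimensionality on this class, even in the uniform norm.
- Theorem 5 characterizes the bounded functions that piecewise polynomial units approximate at an algebraic rate in $L^2$, when their directions stay in a compact part of a given open set.

Rates for arbitrary ridge functions with prescribed directions were studied by Kroó [7]. For ReLU perceptrons with free directions, algebraic rates are known [8]. The bounds of Barron [9], and their uniform versions [10], also use free directions. The Radon transform is a standard tool for ReLU networks [11]. Its exponential ill-conditioning on a limited range of angles [12] and the notion of invisible singularities [13] are classical in tomography, and they suggest our test functions.

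Ill-conditioning only shows that the output weights must be large. This does not bound the number of units: the perceptrons of [5] have unbounded output weights and few units. The recent converse results [14], [15] assume a budget on the output weights, and the weight reduction of [16] adds layers. Our main step, Proposition 4, controls all cancellations between piecewise polynomial units with no such assumption.

**Notations:**

- Throughout, $d\ge2$. We write $B_t$ for the closed ball of radius $t$ centred at $0$, $B:=B_1$, and $S$ for the unit sphere. A *cap* is a ball of $S$ with positive radius.
- $\|\cdot\|_p$ is the norm of $L^p(B)$, and $\|\cdot\|_\infty$ is the supremum on $B$. For an integer $r\ge1$, $U^r$ is the unit ball of $C^r(B)$.
- $\hat\varphi(\omega):=\int\varphi(x)e^{-i\omega\cdot x}dx$. The error of best uniform approximation of $g$ on an interval $I$ by polynomials of degree at most $m$ is $E_m(g,I)$. For the theorems of Jackson, Markov and Bernstein, see [17].
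- For a nonempty $A\subset S$, we set $\pm A:=A\cup(-A)$ and
$$M_m(A):=\sup\Big\{\max_S|P| \;:\; P\text{ homogeneous of degree } m,\ |P|\le1\text{ on }A\Big\}\in[1,\infty].$$
The Vostrecov–Kreines condition says that all the $M_m(A)$ are finite. We set $A_+:=S\,\cap\,]0,\infty[^d$.
- $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$, $r$, $p$ and the activation.

**Definition:** An "$(n,\psi,A)$-perceptron" is a function
$$x\mapsto\sum_{i=1}^n\lambda_i\psi(t_i\,\xi_i\cdot x+\theta_i),\qquad \xi_i\in A,\quad \lambda_i,t_i,\theta_i\in\mathbb R.$$
We write $e_n(f)_p$ for the infimum of $\|f-F\|_p$ over these functions $F$.

We call $\psi$ *piecewise polynomial* if it is not a polynomial, has finitely many breakpoints, is a polynomial of degree at most $D$ on each of the remaining intervals, and equals one of its one-sided limits at each breakpoint.

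The lower bounds below allow all real $t_i$. The upper bounds only use $t_i\in\,]0,\eta[$, for any prescribed $\eta>0$.

## 2. Approximation of ridge functions

We begin with smooth activations. The following variant of the construction of [5] reaches every direction from inside the cone, at no extra cost.

**Proposition 1:** *Let $\psi$ be $C^\infty$ near $\theta$, with $\psi^{(k)}(\theta)\ne0$ for all $k\ge0$, and let $A$ contain a cap. Let $\xi\in S$ and let $g$ be a polynomial of degree at most $m$. Then $g(\xi\cdot x)$ is a uniform limit on $B$ of $(m+1,\psi,A)$-perceptrons with the single threshold $\theta$.*

**Proof:** Take a small vector $\alpha$ in the interior of the cone over $A$. For small $h$, the weights $\alpha+jh\xi$, $0\le j\le m$, lie in this cone. For each $k\le m$, as $h\to0$,
$$h^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\psi\big(\theta+(\alpha+jh\xi)\cdot x\big)\longrightarrow(\xi\cdot x)^k\,\psi^{(k)}(\theta+\alpha\cdot x)$$
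uniformly on $B$. All values of $k$ use the same $m+1$ units. Combine these limits linearly and let $\alpha\to0$. □

Piecewise polynomial units are efficient along an allowed direction.

**Proposition 2:** *Let $\psi$ be piecewise polynomial and $\xi\in A$. Let $g$ be $1$-Lipschitz on $[-1,1]$ with $|g|\le1$. For every $k\ge1$, the function $g(\xi\cdot x)$ is within $C/k$ of a perceptron with at most $Ck$ units, uniformly on $B$. Here $C$ depends only on $\psi$.*

**Proof:** Let $t_0$ be a breakpoint whose left and right pieces $P_-$ and $P_+$ differ. Write
$$(P_+-P_-)(t_0+t)=\beta t^\kappa+O(t^{\kappa+1}),\qquad\beta\ne0.$$
Choose distinct $s_0,\dots,s_D>0$ such that the points $t_0-s_j$ are interior to the left piece. Lagrange's formula gives constants $c_j$ with $P_-(y)=\sum_jc_jP_-(y-s_j)$ for all $y$. Hence, as $a\downarrow0$,
$$\frac1{\beta a^\kappa}\Big(\psi(t_0+at)-\sum_jc_j\psi(t_0+at-s_j)\Big)\longrightarrow t_+^\kappa$$
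uniformly on bounded sets. For $\kappa=0$, the limit is a unit step.

The $\kappa$-th difference of $t_+^\kappa$ with step $h$, divided by $\kappa!\,h^\kappa$, increases from $0$ to $1$ on an interval of length $\kappa h$. It is a limit of perceptrons with at most $(D+1)(D+2)$ units. Take $h=1/((\kappa+1)k)$, place such steps on a grid of mesh $1/k$, and weight them by the increments of $g$. One more step, placed to the left of $-1$, supplies the constant $g(-1)$. The error is at most $C/k$. □

The other directions cost a factor $M_m(A)$.

**Proposition 3:** *Let $\psi$ be piecewise polynomial, $m\ge1$, $M_m(A)<\infty$ and $0<\varepsilon<1$. With at most $Cm^{d+1}M_m(A)/\varepsilon$ units, one can approximate uniformly on $B$:*

*i) within $\varepsilon$, any $g(\xi\cdot x)$ where $\xi\in S$ and $g$ is a polynomial of degree at most $m$ with $|g|\le1$ on $[-1,1]$;*

*ii) within $\varepsilon+2^{-m}$, any wave $\cos(\omega\cdot x+\theta)$ with $|\omega|\le m/6$.*

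**Proof:** i) Multiplication by a suitable linear form shows that $M_{m-1}(A)\le M_m(A)$. Let $k\in\{m-1,m\}$, and give the homogeneous polynomials of degree $k$ the norm $\sup_A|P|$. Evaluation at $\xi$ has norm at most $M_m(A)$.

The absolutely convex hull of the evaluations at points of $A$ has nonempty interior, and its closure is the dual unit ball. By Carathéodory's theorem, there are at most $Cm^{d-1}$ points $\xi_j\in A$ and reals $\mu_j$ such that
$$P(\xi)=\sum_j\mu_jP(\xi_j)\ \text{ for all such }P,\qquad\sum_j|\mu_j|\le2M_m(A).$$

Let $g_k$ be the part of $g$ with the parity of $k$. For fixed $x$, the function $\zeta\mapsto g_k(\zeta\cdot x)$ agrees on $S$ with a homogeneous polynomial of degree $k$. Therefore
$$g_k(\xi\cdot x)=\sum_j\mu_j\,g_k(\xi_j\cdot x).\tag{1}$$
On $[-1,1]$ we have $|g_k|\le1$, so $g_k$ is $m^2$-Lipschitz by Markov's inequality. Apply Proposition 2 to each term of (1).

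ii) Apply i) to the Taylor polynomial of degree $m$ of $\cos(|\omega|t+\theta)$. Its error on $[-1,1]$ is at most $(e/6)^{m+1}\le2^{-m}$. □

**Remarks:**

- If $\pm A$ is dense in $S$, then $M_m(A)=1$.
- Suppose that $\pm A$ misses a cap of centre $\xi_0$ and angular radius $\vartheta<\pi/2$. Let $T_m$ be the Chebyshev polynomial. The homogeneous polynomial $|\zeta|^mT_m\big(\zeta\cdot\xi_0/(|\zeta|\cos\vartheta)\big)$ gives
$$M_m(A)\ge T_m(1/\cos\vartheta)\ge\tfrac12e^{m\vartheta}.\tag{2}$$
- Suppose that $A$ contains a cap of centre $\xi_0$, and let $P$ be homogeneous of degree $m\ge1$ with $|P|\le1$ on $A$. For every unit $v\perp\xi_0$, the polynomial $t\mapsto P(\xi_0+tv)$ is bounded by $2^m$ on a fixed interval. Its coefficients are then at most $C^m$. Hence, with $C$ depending only on the radius of the cap,
$$M_m(A)\le C^m.\tag{3}$$
- Let $u=\mathrm{Re}\int_\Omega v(\omega)e^{i\omega\cdot x}d\omega$, with $\Omega\subset B_R$, $\int|v|\le V$ and $R,V\ge1$. Cut $\Omega$ by a fine cubic grid. This shows that $u$ is within $\varepsilon$ on $B$ of a sum of $(CRV/\varepsilon)^d$ waves, with frequencies in $\Omega$ and total amplitude at most $V$. We call this *discretizing* $u$.

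## 3. Cancellations between hidden units

Let $\mathcal P_n(A)$ be the set of functions
$$F=\ell_0+\sum_{i=1}^n\ell_i\,\mathbf 1_{\{a_i>0\}},\qquad a_i(x)=\xi_i\cdot x-b_i,\quad\xi_i\in\pm A,\tag{4}$$
where the $\ell_i$ are polynomials of degree at most $D$. If $\psi$ is piecewise polynomial with $k$ breakpoints, every $(n,\psi,A)$-perceptron agrees almost everywhere with an element of $\mathcal P_{kn}(A)$.

A function (4) can be bounded while its terms are arbitrarily large. We show that such cancellations can be removed by changing the function on thin slabs.

We use the Remez inequality of Brudnyi and Ganzburg [18]. If $K\subset\mathbb R^k$ is a convex body, $E\subset K$ has measure at least $\sigma|K|$, and $P$ has degree at most $D$, then
$$\sup_K|P|\le(4k/\sigma)^D\sup_E|P|.\tag{5}$$

**Proposition 4:** *Let $1<p\le\infty$ and $q:=1-1/p$. Let $F\in\mathcal P_n(A)$ with $\|F\|_p\le1$, and let $0<\delta<1$. There is a $G\in\mathcal P_n(A)$ whose polynomials have coefficients at most $Cn^C\delta^{-D-1}$ and such that*
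$$\|F-G\|_{L^1(B_{1/4})}\le Cn^C\delta^q.$$
*The constant $C$ depends only on $d$, $D$ and $p$.*

**Proof:** We may assume that $n^2\delta$ is smaller than any fixed constant, since otherwise $G=0$ will do. Terms with $|b_i|\ge1$ can be absorbed in $\ell_0$. Null sets are ignored, so we may replace $a_i$ by $-a_i$ at the price of changing $\ell_i$ and $\ell_0$. For an affine function $a$, set $\|a\|:=|\nabla a|+|a(0)|$. Then $|a|\le\|a\|$ on $B$, and $\|a_i\|\le2$.

1) *Clusters.* Join $i$ and $j$ when $\|a_i-a_j\|\le\delta$ or $\|a_i+a_j\|\le\delta$, and call the connected components *clusters*. In each cluster $I$, choose a representative $a_I(x)=\xi_I\cdot x-b_I$. After changing signs along a spanning tree, we have
$$\|a_i-a_I\|\le w:=n\delta\qquad(i\in I).$$
Set $\ell_I:=\sum_{i\in I}\ell_i$. In $B$, outside the slab $\{|a_I|\le w\}$, the terms of $I$ add up to $\ell_I\mathbf 1_{\{a_I>0\}}$.

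Call $I$ *central* if $|b_I|\le1/2$. The other clusters contribute a polynomial on $B_{1/3}$. So there is a function
$$G=\ell+\sum_{I\text{ central}}\ell_I\,\mathbf 1_{\{a_I>0\}}\in\mathcal P_n(A)$$
that equals $F$ on $B_{1/3}\setminus\Sigma$, where $\Sigma$ is the union of the central slabs within $B$. Note that $|\Sigma|\le Cn^2\delta$.

2) *Most transversal segments separate the clusters.* Fix a central $I$. Write $x=y+(b_I+t)\xi_I$ with $y\perp\xi_I$, so that $t=a_I(x)$. The cylinder
$$Z:=\{|y|\le1/4,\ |t|\le4w\}$$
lies in $B$. For $i\in I$, the hyperplane $H_i:=\{a_i=0\}$ meets the segment of $Z$ above $y$ at a single point $z_i(y)$. This point depends affinely on $y$ and has $|t|\le w$. Moreover $a_i$ increases with $t$.

We claim that
$$\epsilon:=\sup_{|y|\le1/4}|a_j(z_i(y))|>\delta/17\qquad(i\in I,\ j\notin I).\tag{6}$$
Let $s:=\xi_i\cdot\xi_j$ and $a:=a_j-sa_i$. The gradient of $a$ is parallel to $H_i$, and $|\nabla a|^2=1-s^2$. The points $z_i(y)$ cover a disc of $H_i$ of radius $1/4$ centred in $B$, on which $|a|=|a_j|\le\epsilon$. Hence
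$$|\nabla a|\le4\epsilon,\qquad|a(0)|\le5\epsilon,\qquad1-|s|\le|\nabla a|^2\le4\epsilon.$$
For one choice of sign this gives $\|a_j\pm a_i\|\le9\epsilon+8\epsilon$. Since $i$ and $j$ are not joined, (6) follows.

Set $\delta':=c_0\delta/n^3$. By (6), and by (5) in degree one, the inequality $|a_j(z_i(y))|\le n\delta'$ holds for a proportion at most $Cn\delta'/\delta$ of the $y$. There are at most $n^2$ pairs $(i,j)$. So if $c_0$ is small, then for at least three quarters of the $y$,
$$|a_j(z_i(y))|>n\delta'\qquad\text{for all }i\in I,\ j\notin I.\tag{7}$$
Hölder's inequality gives $\int_Z|F|\le Cw^q$. So, again for at least three quarters of the $y$,
$$\int_{-4w}^{4w}|F|\,dt\le Cw^q.\tag{8}$$
Call $y$ *good* if (7) and (8) hold. At least half of the $y$ are good.

3) *The jump across a cluster.* Fix a good $y$. The hyperplanes cut its segment into at most $n+1$ intervals, on each of which $F$ is a polynomial in $t$. Call an interval *long* if its length is at least $\delta'$. By (8) and (5), the polynomial attached to a long interval is bounded on the whole of $[-4w,4w]$ by
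$$C(w/\delta')^D\,w^q/\delta'\le Cn^C\delta^{q-1}.$$

Since $3w\ge(n+1)\delta'$, there is a long interval before all the points $z_i(y)$, $i\in I$, and another one after them. The cuts between two consecutive long intervals form a group of diameter less than $n\delta'$. By (7), such a group comes either entirely from $I$ or entirely from outside $I$.

Across a group of the first kind, the polynomial changes by the sum of the corresponding $\ell_i$. Summing over these groups, we express the restriction of $\ell_I$ to the segment as a sum of at most $n$ differences of polynomials attached to long intervals. Thus $|\ell_I|\le Cn^C\delta^{q-1}$ on half of $Z$.

In the variables $(y,t/w)$, the cylinder $Z$ is a fixed convex body. So (5) bounds the coefficients of $\ell_I$ in these variables, and
$$|\ell_I(x)|\le Cn^C\delta^{q-1}\big(1+|a_I(x)|/w\big)^D\qquad(x\in B).\tag{9}$$
In particular, the coefficients of $\ell_I$ are at most $Cn^C\delta^{-D-1}$.

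4) *The size of $G$ in the slabs.* Choose $\varrho=Cnw$ such that $n$ slabs of width $2w$ cover at most half of any ball of radius $\varrho$. We may assume $\varrho\le1/12$. For $x\in B_{1/4}$, let $F^*(x)$ be the mean of $|F|$ on $x+B_\varrho$, and consider the polynomial
$$P_x:=\ell+\sum_{I\text{ central},\ a_I(x)>0}\ell_I.$$
On $x+B_\varrho$, the difference $G-P_x$ only involves clusters whose hyperplane $\{a_I=0\}$ meets this ball. For these clusters $|a_I|\le2\varrho$ on the ball, so (9) gives
$$|G-P_x|\le\Lambda:=Cn^C\delta^{q-1}.$$

Now $G=F$ on half of the ball, and $|F|\le4F^*(x)$ on three quarters of it. Hence $|P_x|\le4F^*(x)+\Lambda$ on a quarter of it. By (5),
$$|G(x)|=|P_x(x)|\le C\big(F^*(x)+\Lambda\big).$$
Since $\|F^*\|_{L^p(B_{1/4})}\le1$, we obtain
$$\int_{B_{1/4}}|F-G|=\int_{B_{1/4}\cap\Sigma}|F-G|\le C|\Sigma|^q+C|\Sigma|\Lambda\le Cn^C\delta^q.$$

Finally, this estimate and (9) bound $\ell=G-\sum_I\ell_I\mathbf 1_{\{a_I>0\}}$ in $L^1(B_{1/4})$ by $Cn^C\delta^{-D-1}$. This bounds its coefficients. □

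For a bounded complex function $\varphi$ vanishing outside $B_{1/4}$, we measure how visible $\varphi$ is from the directions of $A$ by
$$\rho_A(\varphi):=\max_{|\beta|\le D}\ \sup_{\xi\in A}\int_{\mathbb R}|\partial^\beta\hat\varphi(s\xi)|\,ds.$$

**Proposition 5:** *Let $\psi$ be piecewise polynomial and $1<p\le\infty$. There are $\gamma,C>0$, independent of $A$, such that every $(n,\psi,A)$-perceptron $F$ and every such $\varphi$ satisfy*
$$\Big|\int F\varphi\Big|\le Cn^C\big(1+\|\varphi\|_\infty\big)\,\rho_A(\varphi)^\gamma\,\|F\|_p.\tag{10}$$

**Proof:** Assume $\|F\|_p=1$, and write $\rho:=\rho_A(\varphi)$. The case $\rho\ge1$ follows from Hölder's inequality.

Let $\xi\in\pm A$ and $|\beta|\le D$. The integral of $x^\beta\varphi$ over the hyperplane $\{\xi\cdot x=t\}$ is a function of $t$ supported in $[-1/4,1/4]$. Its Fourier transform is $i^{|\beta|}\partial^\beta\hat\varphi(s\xi)$, so it is bounded by $\rho$. Therefore
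$$\Big|\int_{\xi\cdot x>b}x^\beta\varphi\Big|\le\rho\qquad\text{for every }b\in\mathbb R.$$
Proposition 4 now gives
$$\Big|\int F\varphi\Big|\le Cn^C\big(\delta^q\|\varphi\|_\infty+\delta^{-D-1}\rho\big).$$
Take $\delta=\rho^{1/(q+D+1)}$, or let $\delta\to0$ if $\rho=0$. This proves (10) with $\gamma=q/(q+D+1)$. □

We shall use the Ehrenpreis cutoffs [19, §1.4 and §8.4]. Given two concentric balls, these are smooth functions $0\le\chi_N\le1$, equal to $1$ on the smaller ball and supported in the larger one, such that
$$|\partial^{\alpha+\beta}\chi_N|\le C_\alpha(C_\alpha N)^{|\beta|}\qquad(|\beta|\le N).$$
Integration by parts gives
$$|\partial^\beta\hat\chi_N(\omega)|\le C\min\big(1,(CN/|\omega|)^N\big)\qquad(|\beta|\le D).\tag{11}$$

Take the balls $B_{1/8}$ and $B_{1/4}$. Let $V\subset S$ be compact and disjoint from the closure of $\pm A$. For $\xi\in A$ and $\omega/|\omega|\in V$, we have $|s\xi+\omega|\ge c(|s|+|\omega|)$. Integrating (11) in $s$ yields
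$$\rho_A\big(\chi_Ne^{-i\omega\cdot x}\big)\le C_1\big(C_1N/|\omega|\big)^{N-1}\qquad(N\ge2),\tag{12}$$
where $C_1$ also depends on $A$ and $V$.

## 4. Design of the hidden layer

### 4.1. Arbitrary sets of directions

Let $N_A(\varepsilon)\in\mathbb N\cup\{\infty\}$ be the least $n$ such that $e_n(f)_\infty\le\varepsilon$ for all $f\in U^r$.

**Theorem 1:** *Let $\psi$ be piecewise polynomial. There are constants $c,C>0$, depending only on $d$, $r$ and $\psi$, such that for every nonempty $A\subset S$ and every integer $m\ge C$,*
$$N_A(Cm^{-r})\le Cm^C\,M_m(A)\qquad\text{and}\qquad N_A(cm^{-r})\ge c\,\big(m\,M_m(A)\big)^c.$$
*In particular, $N_A(\varepsilon)$ is bounded by a power of $1/\varepsilon$ as $\varepsilon\to0$ if and only if $\pm A$ is dense in $S$.*

**Proof:** 1) *Upper bound.* Extend $f\in U^r$ to a function supported in $B_2$ with bounded $C^r$ norm. Multiply its Fourier transform by a fixed smooth cutoff, equal to $1$ near $0$, dilated so as to be supported in $B_{m/6}$. The error is at most $Cm^{-r}$, and the new Fourier transform has $L^1$ norm at most $Cm^d$. Discretize the result into $Cm^C$ waves, with error $m^{-r}$. Then apply Proposition 3 ii) to each wave, with $\varepsilon=m^{-r-d}$.

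2) *A function that is almost invisible from $A$.* By compactness, there are a real homogeneous polynomial $P$ of degree $m$ and a point $\xi_0\in S$ such that
$$\max_S|P|=P(\xi_0)=1,\qquad\sup_A|P|=\tau:=1/M_m(A).$$
Let $\mu:=m+d+1$, let $J_\mu$ be the Bessel function, and define $\varphi_0$ by
$$\hat\varphi_0(\omega)=i^mP(\omega)\,|\omega|^{-\mu}J_\mu(|\omega|).$$
Up to a constant factor, $|\omega|^{-\mu}J_\mu(|\omega|)$ is the Fourier transform of $(1-|x|^2)_+^{\mu-d/2}$. So $\varphi_0$ is a real multiple of $P(\partial)$ applied to this function. It is real and supported in $B$.

We use the classical estimates $|J_\mu(s)|\le\min(1,s^\mu)$ for $s\ge0$, and $J_\mu(\mu)\ge c\mu^{-1/3}$ [20, §3.31, §8.2, §13.42]. They give
$$|\hat\varphi_0(s\xi)|\le|P(\xi)|\min\big(1,|s|^{-d-1}\big)\quad(\xi\in S),\qquad|\hat\varphi_0(\mu\xi_0)|\ge cm^{-d-2}.$$
In particular $\|\varphi_0\|_\infty\le C$, and the derivatives of $\hat\varphi_0$ are bounded by $C$.

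Set $L:=8(D+1)$, and define $\varphi$ by $\hat\varphi(\omega)=\hat\varphi_0(\omega/L)^{D+1}$. This rescaled convolution power is supported in $B_{1/8}$. In a derivative of $\hat\varphi$ of order at most $D$, every term keeps one undifferentiated factor $\hat\varphi_0$. Hence, with $\omega_0:=L\mu\xi_0$,
$$\|\varphi\|_\infty\le C,\qquad\rho_A(\varphi)\le C\tau,\qquad|\hat\varphi(\omega_0)|\ge cm^{-C}.$$

3) *A target that correlates with it.* Let $k$ be a fixed smooth even probability density on $B$, rescaled so as to be supported in the ball of radius $1/|\omega_0|$. Then $\hat k(\omega_0)\ge\cos1>1/2$. Let $\varphi_j$ be the result of convolving $\varphi$ with $k$ a total of $j$ times, and let $v_j:=\int|\varphi_j|$. We have
$$v_0\le C,\qquad v_j\ge|\hat\varphi_j(\omega_0)|\ge cm^{-C}2^{-j}.$$
So there is an index $j\le C\log m$ with $v_{j+1}\ge v_j/4$. For this index, $v_j\ge cm^{-C}$.

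For large $m$, the function $\varphi_j$ is supported in $B_{1/4}$. It is the convolution of $\varphi$ with a probability measure carried by $B$. Thus $\|\varphi_j\|_\infty\le C$, and $\rho_A(\varphi_j)\le C\tau$ by Leibniz's rule.

Put $f:=k*\mathrm{sign}\,\varphi_{j+1}$. Then
$$\|f\|_\infty\le1,\qquad\|f\|_{C^r}\le Cm^r,\qquad\int f\varphi_j=v_{j+1}\ge v_j/4.$$
If an $(n,\psi,A)$-perceptron $F$ satisfies $\|f-F\|_\infty\le1/8$, then $\|F\|_\infty\le2$ and $|\int F\varphi_j|\ge v_j/8$. By (10), $cm^{-C}\le Cn^C\tau^\gamma$. Dividing $f$ by $Cm^r$, we get
$$N_A(cm^{-r})\ge c\,m^{-C}M_m(A)^c.\tag{13}$$

4) *Conclusion.* On the $x_1$-axis, a perceptron with $n$ units has at most $Cn$ sign changes. The target $cm^{-r}\cos(10mx_1)$ therefore shows that $N_A(cm^{-r})\ge cm$, after decreasing $c$. A weighted geometric mean of this bound and (13) gives the stated lower bound. The last assertion follows from (2) and from $M_m(A)=1$ in the dense case. □

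### 4.2. Cones

In this subsection, $A$ contains a cap and $\pm A$ is not dense in $S$. The main example is $A=A_+$. The constants may depend on $A$.

**Theorem 2:** *Let $\psi$ be a nonpolynomial function that is $C^\infty$ outside a finite set and continuous from one side at each point of that set. Let $1<p\le\infty$ and $n\ge2$.*

*i) If $\psi$ is not a polynomial on one of its intervals of smoothness, then*
$$\sup_{f\in U^r}e_n(f)_p\le Cn^{-r/d}.$$

*ii) Otherwise $\psi$ is piecewise polynomial, and*
$$c\,(\log n)^{-r}\le\sup_{f\in U^r}e_n(f)_p\le C\,(\log n)^{-r}.$$

**Proof:** i) This is essentially the result of [5], [6]. By the theorem of Corominas and Sunyer Balaguer (see [4]), there is a $\theta$ at which no derivative of $\psi$ vanishes. A polynomial of degree $m$ is a sum of $Cm^{d-1}$ ridge polynomials of degree at most $m$ [4]. By Proposition 1, it is a limit of perceptrons with $Cm^d$ units. Jackson's theorem concludes the proof.

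ii) The upper bound follows from Theorem 1 and (3).

For the lower bound, choose $\xi\in S$ outside the closure of $\pm A$. For large $\lambda$, set
$$f(x):=\sin(\lambda\,\xi\cdot x),\qquad\varphi:=\chi_Ne^{-i\lambda\xi\cdot x},\qquad N:=\lfloor\lambda/(eC_1)\rfloor.$$
By (12), $\rho_A(\varphi)\le Ce^{-c\lambda}$. By (11),
$$\Big|\int f\varphi\Big|=\tfrac12\big|\hat\chi_N(0)-\hat\chi_N(2\lambda\xi)\big|\ge c.$$
So there is a $c_2>0$ such that $\|f-F\|_p\le2c_2$ implies $|\int F\varphi|\ge c$ and $\|F\|_p\le C$. Then (10) gives
$$e_n\big(\sin(\lambda\,\xi\cdot x)\big)_p\le c_2\quad\Longrightarrow\quad n\ge ce^{c\lambda}.\tag{14}$$
Take $\lambda=C\log n$, and note that $c\lambda^{-r}f\in U^r$. □

Thus the sigmoid, the softplus and the ELU keep the rate $n^{-r/d}$ with positive weights. The ReLU and its powers, the leaky ReLU, the hard sigmoid and the unit step do not.

The next result concerns individual targets.

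**Theorem 3:** *Let $\psi$ be piecewise polynomial, and let $\xi\in S$ lie outside the closure of $\pm A$. Let $g$ be $1$-Lipschitz on $[-1,1]$ with $|g|\le1$, and let $f(x)=g(\xi\cdot x)$. With constants that may depend on $A$ and $\xi$, we have for $n\ge C$*
$$E_{\lceil C\log n\rceil}\big(g,[-\tfrac1{16},\tfrac1{16}]\big)-\frac Cn\ \le\ e_n(f)_\infty\ \le\ E_{\lfloor c\log n\rfloor}\big(g,[-1,1]\big)+n^{-c}.$$

**Proof:** The upper bound follows from Proposition 3 i) and (3).

For the lower bound, let $m=\lceil C\log n\rceil$, and write $E$ for the best approximation error on the left. By duality, there is a measure $\nu$ on $[-1/16,1/16]$, of total variation at most $1$, that annihilates the polynomials of degree at most $m$ and satisfies $\int g\,d\nu=E$.

Let $u$ be the convolution of $\nu$ with the uniform density on $[-1/(16n),1/(16n)]$. It annihilates the same polynomials, and
$$\int|u|\le1,\qquad\sup|u|\le Cn,\qquad\int gu\ge E-1/n.$$
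Write $x=t\xi+y$ with $y\perp\xi$, and set $\varphi(x):=u(t)\chi(y)$. Here $\chi$ is the cutoff $\chi_N$ in the $d-1$ variables $y$, supported in $\{|y|\le1/8\}$ and normalized to have integral $1$. We take $N=\lfloor c_3m\rfloor$ with $c_3$ small.

We estimate $\rho_A(\varphi)$ in two ranges of $s$.

- For $j\le D$, the vanishing moments give $|\hat u^{(j)}(s)|\le|s|^{m+1-j}/(m+1-j)!$. This is at most $C2^{-m}$ when $|s|\le m/8$.
- Every direction of $A$ has a component of length at least $c$ orthogonal to $\xi$. Since $|\hat u^{(j)}|\le1$ everywhere, (11) shows that the range $|s|>m/8$ contributes at most $Ce^{-cm}$.

Hence $\rho_A(\varphi)\le Ce^{-cm}$.

We only need to consider perceptrons with $\|f-F\|_\infty\le1$. For these, (10) gives $|\int F\varphi|\le1/n$, if the constant in the definition of $m$ is large. Therefore
$$\|f-F\|_\infty\ge\int(f-F)\varphi\ge E-2/n.\qquad\square$$

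**Remark:** By Bernstein's theorem, the error of best approximation of $|t|$ in degree $m$ is of exact order $1/m$. So for $A=A_+$ and piecewise polynomial $\psi$, the error $e_n(|x_1-x_2|)_\infty$ is of exact order $1/\log n$.

### 4.3. Bounds that do not deteriorate exponentially with the dimension

Let $\mathcal B$ be the uniformly closed convex hull of the functions $g(\xi\cdot x)$, where $\xi\in S$ and $g$ is $1$-Lipschitz with $|g|\le1$ on $[-1,1]$. It contains Barron's class [9], normalized as the set of real functions $f(x)=\int e^{i\omega\cdot x}d\mu(\omega)$ with $f(0)=0$ and $\int|\omega|\,d|\mu|\le1$.

**Theorem 4:** *Let $A=A_+$ and $n\ge2$.*

*i) Let $\psi$ be as in Proposition 1. With the single threshold $\theta$ and an absolute constant $C$,*
$$\sup_{f\in\mathcal B}e_n(f)_\infty\le C\min\big(\sqrt{d/n},\ n^{-1/3}\big).$$

*ii) Let $\psi$ be piecewise polynomial. With constants depending only on $\psi$,*
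$$\frac c{\log n}\le\sup_{f\in\mathcal B}e_n(f)_\infty\le\frac C{\log n}.$$
*The lower bound already holds on Barron's class.*

**Proof:** We use the sampling method of [9], [10]. We may assume that $f(x)=\mathbb E\,g(\xi\cdot x)$, where the random pair $(g,\xi)$ takes finitely many values.

1) *Sampling.* Draw $m^2$ independent copies $(g_i,\xi_i)$. Symmetrization and the contraction principle [21, Theorem 4.12] give
$$\mathbb E\,\Big\|f-m^{-2}\sum_ig_i(\xi_i\cdot x)\Big\|_\infty\le6/m.$$
By Jackson's theorem, $f$ is therefore within $C/m$ of an average of $m^2$ ridge polynomials of degree at most $m$, each bounded by $C$. With Proposition 1, this gives the bound $Cn^{-1/3}$ in i).

2) *Proof of ii).* Every direction $\xi$ lies in a plane spanned by two orthogonal unit vectors with nonnegative coordinates. To see this, split $\xi$ into its positive and negative parts, unless one of them vanishes, in which case $\pm\xi$ is already nonnegative and Proposition 2 suffices.

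Apply the proof of Proposition 3 in that plane, with a quarter circle as the set of directions. The directions in (1) can be perturbed into $A_+$ with an arbitrarily small error. By (3), each ridge polynomial of step 1) is approximated within $1/m$ by $C^m$ units, where $C$ does not depend on $d$. This proves the upper bound.

For the lower bound, take $f(x)=\lambda^{-1}\sin\big(\lambda(x_1-x_2)/\sqrt2\big)$ with $\lambda=C\log n$. Restrict $f$ and the perceptron to the plane of the first two coordinates, and apply (14) with $d=2$.

3) *The bound $C\sqrt{d/n}$.* We may assume $n\ge7$. Let $p_j$ be a best approximation of $g$ of degree at most $2^j$. Set $q_0:=p_0$ and $q_j:=p_j-p_{j-1}$. By the inequalities of Jackson and Markov,
$$|q_j|\le C2^{-j},\qquad|q_j'|\le C2^j\qquad\text{on }[-1,1].$$
Let $k_j:=\lfloor n2^{-3j/2}/7\rfloor$, and let $J$ be the last index with $k_J\ge1$. Replacing $g$ by $p_J$ changes $f$ by at most $C2^{-J}\le Cn^{-2/3}$.

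For each $j\le J$, replace $\mathbb E\,q_j(\xi\cdot x)$ by an average of $k_j$ independent copies. By symmetrization and Dudley's entropy bound [21, Chapter 11], the expected uniform error is at most
$$\frac C{\sqrt{k_j}}\int_0^{C2^{-j}}\sqrt{d\log(C2^j/u)}\,du\ \le\ C\,2^{-j/4}\sqrt{j+1}\,\sqrt{d/n}.$$
The sum over $j$ is at most $C\sqrt{d/n}$. By Proposition 1, the sampled function is a uniform limit of perceptrons with $\sum_jk_j(2^j+1)\le n$ units. □

## 5. Functions approximable at an algebraic rate

We recall two facts on the analytic wave front set $WF_a$ [19, Definition 8.4.3 and Lemma 8.4.4].

- By definition, $(x_0,\omega_0)\notin WF_a(f)$ if there is a bounded sequence of compactly supported distributions $f_N$, equal to $f$ on a fixed neighbourhood of $x_0$, such that
$$|\hat f_N(\omega)|\le C\,(CN/|\omega|)^N\qquad(N\ge1)\tag{15}$$
on a fixed conic neighbourhood of $\omega_0$.
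- Let $K$ be compact and let $W$ be a closed cone, with $WF_a(f)\cap(K\times W)=\emptyset$. Then (15) holds on $W$ for $f_N=\chi_Nf$, where the $\chi_N$ are Ehrenpreis cutoffs supported in $K$.

**Theorem 5:** *Let $\psi$ be piecewise polynomial, and let $\Gamma\subset S$ be open and nonempty. Let $f$ be real, bounded and measurable in a neighbourhood of $B$. The following are equivalent.*

*a) There are a compact set $A\subset\Gamma$, a radius $R>1$ and an exponent $s>0$ such that $(n,\psi,A)$-perceptrons approximate $f$ in $L^2(B_R)$ with error $O(n^{-s})$.*

*b) For some $s>0$, $f$ belongs to the Sobolev space $H^s$ in a neighbourhood of $B$, and every $(x,\omega)\in WF_a(f)$ with $x\in B$ satisfies $\omega/|\omega|\in\pm\Gamma$.*

**Proof:** In this proof, the constants may depend on $f$ and on the sets involved.

1) *a) implies the wave front condition.* Fix $x_0\in B$, and map a small ball centred at $x_0$ onto $B$ by a translation and a dilation. This preserves the class of $(n,\psi,A)$-perceptrons. We obtain perceptrons $F_n$ with $\|f-F_n\|_2\le Cn^{-s}$, and hence $\|F_n\|_2\le C$.

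Let $\varphi$ vanish outside $B_{1/4}$, with $|\varphi|\le1$. By (10), for every $n$,
$$\Big|\int f\varphi\Big|\le Cn^{-s}+Cn^C\rho_A(\varphi)^\gamma.$$
Choosing $n$ as a small power of $1/\rho_A(\varphi)$, we find $\gamma'>0$ such that
$$\Big|\int f\varphi\Big|\le C\min\big(1,\rho_A(\varphi)\big)^{\gamma'}.$$

Let $V\subset S$ be compact and disjoint from $\pm A$. Choose an integer $k\ge1/\gamma'$, and set $f_N:=\chi_{kN+1}f$. The last inequality and (12) give (15) for $\omega/|\omega|\in V$. So all directions of $WF_a(f)$ above $x_0$ lie in $\pm A$.

2) *a) implies Sobolev regularity.* Apply Proposition 4 to $F_n$, with $p=2$. The resulting function $G$ satisfies
$$\|f-G\|_{L^1(B_{1/4})}\le Cn^{-s}+Cn^C\delta^{1/2},$$
and, for small $h\in\mathbb R^d$,
$$\|G(\cdot+h)-G\|_{L^1(B_{1/8})}\le Cn^C\delta^{-D-1}|h|.$$
Take $\delta=|h|^{1/(2D+2)}$, and take for $n$ a small power of $1/|h|$. This gives $\|f(\cdot+h)-f\|_{L^1(B_{1/8})}\le C|h|^c$. Since $f$ is bounded, the same estimate holds in $L^2$ with exponent $c/2$. Hence $f\in H^{s'}$ near $x_0$ for every $s'<c/2$. Finitely many such neighbourhoods cover $B$.

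3) *b) implies a).* We may assume $s\le1$. Since $WF_a(f)$ is closed, b) also holds on a slightly larger closed ball $K$. The directions of $WF_a(f)$ above $K$ form a compact subset of $\pm\Gamma$. Choose a finite union $A\subset\Gamma$ of closed caps such that these directions are interior to $\pm A$. Let $W$ be the closure of the complement of the cone over $\pm A$.

Take cutoffs $\chi_N$ supported in $K$ and equal to $1$ on some $B_R$ with $R>1$. The functions $f_N:=\chi_Nf$ are bounded in $H^s(\mathbb R^d)$, and they satisfy (15) on $W$ with some constant $C_4$. For large $N$, split the Fourier integral of $f_N$ into three parts:

- $u_1$ contains the frequencies $|\omega|\le eC_4N$;
- $u_2$ contains the frequencies $eC_4N<|\omega|\le e^N$ with direction in $\pm A$;
- $u_3$ contains the rest.

By Plancherel's formula, (15) and the $H^s$ bound,
$$\|u_3\|_{L^2(\mathbb R^d)}\le CN^{d/2}e^{-N}+Ce^{-sN}.$$
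The Fourier transforms of $u_1$ and $u_2$ have $L^1$ norm at most $Ce^{dN/2}$. Discretize both on $B_R$ into $e^{CN}$ waves, with error $e^{-N}$.

It remains to approximate each wave within $e^{-(d+1)N}$, and we rescale $B_R$ to $B$ for this purpose. For the waves of $u_2$, Proposition 2 does so with $e^{CN}$ units. For those of $u_1$, Proposition 3 ii) with $m=\lceil CN\rceil$ does so with $e^{CN}$ units, by (3). Altogether, $e^{CN}$ units give an error at most $Ce^{-cN}$ in $L^2(B_R)$. This is a). □

**Remark:** Suppose that $\pm A$ is not dense and that $\psi$ is piecewise polynomial. Then no nonzero $f\in L^2$ with compact support in the interior of $B$ has $e_n(f)_2=O(n^{-s})$ for any $s>0$, even if $f$ is $C^\infty$. Indeed, the support has a supporting hyperplane whose normal lies outside the closure of $\pm A$. This normal belongs to $WF_a(f)$ at a point of contact [19, Theorem 8.5.6]. That contradicts step 1), which does not use the boundedness of $f$.

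## 6. Conclusion

The density theorems do not distinguish between nonpolynomial activations when the weights are restricted to a cone, but the size of the hidden layer does. Smooth units recover a missing direction by cancellation, with few units and large output weights. For piecewise polynomial units, Proposition 4 shows that large output weights do not help, and the ill-conditioning of limited-angle tomography becomes a lower bound on the number of units.

Our results concern one hidden layer and activations with finitely many pieces. They do not cover the $L^1$ norm, and they do not identify the constant in the exponent of the number of units. Theorem 5 also leaves undecided the approximation, with directions in a fixed closed set, of functions whose analytic singularities point along the boundary of that set.
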